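# Adaptive Optimization of Convex Functionals in $\ell_p$: Work and Accuracy for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adaptive minimization of a $p$-elliptic functional, with gradient Lipschitz on bounded sets, on a Banach space that a Riesz basis identifies with $\ell_p$. Canuto and Urban obtained a convergence rate and an operation count for $p=2$, and convergence alone for $p>2$. We treat every $p>2$. Assume that the minimizer has best $N$-term rate $s$, with $s$ and a bound for the constant known, and that a gradient with tolerance $\delta$ costs about $\delta^{-1/s}$ operations on compressible vectors. We construct a deterministic algorithm that reaches accuracy $\varepsilon$ with a near-minimal number of coefficients and $O(\varepsilon^{-\omega-\theta})$ operations in total, where $\omega=\omega(p,s)$ is explicit and $\theta>0$ is arbitrary. If each gradient is charged $\delta^{-1/s}$, the exponent $\omega$ is optimal, even among randomized methods, for all $s\le1/2$ and in an explicit further range, which is $s\le 1-1/p$ when $p\le4$. For the remaining $s$, our upper and lower bounds differ.

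**Keywords:** convex optimization, adaptive methods, nonlinear approximation, inexact gradients, lower bounds.

**AMS MSC:** 65K10, 65Y20, 41A25

## 1. Introduction.

Many variational problems are posed in spaces that a wavelet basis identifies with a sequence space. An adaptive solver should find a finite approximation of the minimizer without knowing where its large coefficients lie. It is judged by the number of coefficients it returns and by the work it spends. In $\ell_2$, both can be made proportional to the size of a best $N$-term approximation, as Cohen, Dahmen and DeVore showed for linear and nonlinear operator equations [5, 6].

Canuto and Urban [4] developed this approach for $p$-elliptic functionals on $\ell_p$. Their algorithm converges for every $p$ [4, Theorem 4.13]. For $p=2$ and a Lipschitz gradient, it reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ gradient evaluations. If the minimizer has $N$-term rate $s$ and gradients can be evaluated sparsely, it needs $O(\varepsilon^{-1/s})$ coefficients and operations [4, Theorem 5.9, Propositions 6.2 and 6.4]. The proof uses that boundedly many descent steps halve the error. For $p>2$ this fails: polynomially many steps are needed, and the iterates have to stay compressible during all of them.

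Several parts of this problem have been studied since. Rates for greedy and dictionary descent in Banach spaces are given in [3, 15, 18]. The number of exact gradients needed in $\ell_p$ geometry is the subject of [9, 14], and the gain from a minimizer in a smaller ball is determined in [12]. These results do not charge for the accuracy of a gradient. Gradients with a price for accuracy are treated in [10, 16, 19]. The closest of these works is that of Paing and Jacot [16]. In Euclidean space and for a price $\delta^{-\gamma}$ with $\gamma>2$, their randomized multilevel method costs as much as one gradient at the final tolerance. Computation between queries is free in their model, and their bounds do not match for $\gamma<2$. We know of no earlier bound for the total work in the setting of [4] with $p>2$.

The aim of this paper is to prove such a bound and to show that it is sharp in a substantial range. With $1/p+1/p'=1$, put
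$$\alpha:=\frac{p(p-2)}{p+2},\qquad \gamma:=\max\Big\{\frac1s,\,p'\Big\},$$
$$\omega:=\frac1s+(p-2)\gamma+\Big(1-\frac\gamma p\Big)_+\min\Big\{\alpha,\frac1s\Big\}+\Big(1-\frac\gamma2\Big)_+\frac{p+2}{2p}\Big(\alpha-\frac1s\Big)_+,\tag{1.1}$$
$$\omega_*:=\frac{p-1}{s}+\Big(1-\frac1{ps}\Big)_+\min\Big\{\alpha,\frac1s\Big\}.\tag{1.2}$$
Under Assumptions 2.1–2.3 below, Theorem 4.3 bounds the number of all operations by $O(\varepsilon^{-\omega-\theta})$ for every $p>2$, $s>0$ and $\theta>0$. Theorem 5.1 shows that these assumptions do not allow an exponent below $\omega_*$. Both exponents tend to the value $1/s$ of [4] as $p\to2$, and
$$\omega=\omega_*\qquad\text{if}\quad s\le\tfrac12\quad\text{or}\quad s\le\min\{1-\tfrac1p,\tfrac1\alpha\}.\tag{1.3}$$

The range (1.3) contains three regimes.

- For $s\le1/p$, the exponent is that of a single gradient with tolerance $\varepsilon^{p-1}$.
- For $1/p<s\le1/\alpha$, the work is dominated by about $\varepsilon^{-\alpha}$ coarse gradients.
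- For $s>\max\{1/p,1/\alpha\}$, the compressibility of the minimizer replaces $\alpha$ by the smaller number $1/s$.

For comparison, restarting the optimal method of [14] takes $\varepsilon^{-\alpha}$ steps. Charging each of them at the final tolerance gives the larger exponent $(p-1)/s+\alpha$, even before the growth of the supports is counted.

We do not close the gap between $\omega$ and $\omega_*$ outside (1.3). Unlike the algorithm of [4], ours needs to know $s$ and a bound for the approximation norm of the minimizer, and we do not treat tree constraints.

Two known devices enter the construction. One is the accelerated proximal point method with relative errors [8, 13]. The other is accumulative regularization [1, 11], developed for $\ell_p$ in [17]. We nest them recursively, so that each proximal problem is solved with coarser gradients than the method that calls it. A regularizer combining up to three $\ell_q$ norms keeps the iterates compressible and produces the third regime. A thresholded warm start prevents coarse levels from inheriting the supports of fine levels.

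Section 2 contains the assumptions and tools. The recursive method is analyzed in Section 3, and the adaptive algorithm and its complexity in Section 4. Section 5 gives the lower bound and Section 6 two examples. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the accuracy.

## 2. Convex Optimization in Sequence Spaces.

A Riesz basis reduces the problem to one in $\ell_p=\ell_p(\mathbb N)$, see [4, Section 3], so we work there. We write $\|\cdot\|_q$ for the norm of $\ell_q$. Let $\sigma_j(v)$ be the error in $\ell_p$ of the best approximation of $v$ with $j$ nonzero entries, and set
$$\|v\|_{\mathcal A^s}:=\sup_{j\ge0}(j+1)^s\sigma_j(v),\qquad \frac1\tau:=s+\frac1p .$$
We use two standard facts [7]. The $j$-th largest entry of $v$ is $\lesssim\|v\|_{\mathcal A^s}j^{-1/\tau}$ in modulus. Moreover,
$$\sigma_j(v)\le\|v\|_a(j+1)^{-(1/a-1/p)}\qquad\text{for }a<p.\tag{2.1}$$

### 2.1. General Assumptions.

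**Assumption 2.1.** *We have $p>2$, the functional $J:\ell_p\to\mathbb R$ is Fréchet differentiable, $J':\ell_p\to\ell_{p'}$ is Lipschitz on bounded sets, and for some $c_J>0$*
$$\langle J'(v)-J'(w),v-w\rangle\ge c_J\|v-w\|_p^p\qquad\text{for all }v,w.$$

Then $J$ is convex and has a unique minimizer $u$, and by [4, Lemma 2.2]
$$J(v)-J(u)\ge\frac{c_J}{p}\|v-u\|_p^p.\tag{2.2}$$
No functional is $p$-elliptic with $p<2$, since dividing a segment into $k$ parts improves the constant to $c_Jk^{2-p}$. Thus $p>2$ is the whole non-Hilbert range of this ellipticity condition.

**Assumption 2.2.** *Numbers $s,U>0$ with $\|u\|_{\mathcal A^s}\le U$ are known, as are the constants in Assumption 2.1.*

**Assumption 2.3.** *For finitely supported $v$ and $\delta>0$, a procedure* **EVAL-GRAD**$[v,\delta]$ *returns a finitely supported $G$ with $\|J'(v)-G\|_{p'}\le\delta$. For $v$ in a bounded subset of $\ell_p$, both $|\operatorname{supp}G|$ and the number of operations are*
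$$\lesssim\ \delta^{-1/s}\big(\|v\|_{\mathcal A^s}^{1/s}+\|u\|_{\mathcal A^s}^{1/s}+1\big)+|\operatorname{supp}v|+1.\tag{2.3}$$

This is a weakened $\ell_p$ form of [4, Assumptions 4.1 and 6.3]. The errors of different calls are arbitrary, and values of $J$ are not needed. Arithmetic operations, comparisons and real powers have unit cost.

### 2.2. Thresholding.

The procedure **THRESH**$[v,\eta]$ deletes as many of the smallest entries of $v$ as possible, subject to an error of at most $\eta$ in $\ell_p$. The next statement is a form of the coarsening lemma of [5].

**Lemma 2.4.** *Let $\bar d$ be finitely supported, $\|d-\bar d\|_p\le\eta$, and $\tilde d:=$* **THRESH**$[\bar d,2\eta]$. *Then*
$$\|d-\tilde d\|_p\le3\eta,\qquad|\operatorname{supp}\tilde d|\le\min\{j:\sigma_j(d)\le\eta\}.$$
*If $\sigma_j(d)\le R(j+1)^{-t}$ for all $j$, where $0<t\le s$, and if $M:=(R/\eta)^{1/t}$, then $|\operatorname{supp}\tilde d|\le M$ and $\|\tilde d\|_{\mathcal A^s}\le4\eta M^s$.*

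*Proof.* The error bound is the triangle inequality. The support bounds follow from $\sigma_j(\bar d)\le\sigma_j(d)+\eta$. If $\sigma_j(\tilde d)\ne0$, then $j+1\le M$, and
$$(j+1)^s\sigma_j(\tilde d)\le RM^{s-t}+3\eta M^s=4\eta M^s.\qquad\square$$

### 2.3. Gauges.

Fix $a$ with $\max\{\tau,1\}<a<p$, and put
$$\bar a:=\max\{a,2\},\qquad b:=\min\{2^{2-p},a-1\}<1.$$
All auxiliary problems are posed in $\ell_a$, which contains $u$. A *gauge* is a function
$$h(v)=\sum_{q\in\{a,\bar a,p\}}\beta_q\|v\|_q^{\max\{q,2\}},\qquad\beta_q>0 .$$
If $h$ is a gauge and $\lambda>0$, so are $\lambda h$ and $h(\lambda\,\cdot)$. Let $|\cdot|_h$ be the norm with unit ball $\{h\le1\}$, let $|\cdot|_h^*$ be its dual norm, and set
$$\rho(h):=\min_q\beta_q^{-1/\max\{q,2\}}.$$
Deleting entries of $v$ does not increase $h(v)$, and $h'(v)$ has the same support as $v$.

**Lemma 2.5.** *For every gauge $h$ and every $\lambda\ge1$ the following hold.*

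*a.) $h(v)$ lies between $|v|_h^2$ and $|v|_h^p$, and $h(\lambda v)\ge\lambda^2h(v)$.*

*b.) $h(w)\ge h(v)+\langle h'(v),w-v\rangle+b\,h(w-v)$.*

*c.) $|h'(v)|_h^*\le(1+|v|_h)^p$.*

*d.) $\|v\|_p\le\rho(h)|v|_h$ and $|\xi|_h^*\le\rho(h)\|\xi\|_{p'}$.*

*e.) $\rho(h(\lambda\,\cdot))=\rho(h)/\lambda$ and $\lambda^{-1/2}\rho(h)\le\rho(\lambda h)\le\rho(h)$.*

*Proof.* The terms of $h$ are homogeneous with degrees in $[2,p]$, which gives a.) and e.). For a term with $q\ge2$, b.) follows by integrating
$$(|x|^{q-2}x-|y|^{q-2}y)(x-y)\ge2^{2-q}|x-y|^q.\tag{2.4}$$
For $1<q<2$, the function $\|\cdot\|_q^2$ satisfies b.) with constant $q-1$, by the 2-uniform convexity of $\ell_q$ [2]. If $|d|_h\le1$, then $\langle h'(v),d\rangle\le h(v+d)\le(1+|v|_h)^p$, which is c.). Finally, d.) follows from $\|v\|_p\le\|v\|_q$ and duality. $\square$

## 3. A Recursive Descent Method.

Put $\nu:=20^{-p}/6$ and $C_1:=(7/b)^p$. The method depends on a Lipschitz constant $L$ and on integers
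$$m\ge1,\qquad\Gamma:=\Gamma_0m,\qquad n\ge\Gamma^{5p}.$$
Here $\Gamma_0$ is a sufficiently large integer depending only on $p$ and $b$. It absorbs the constants in the estimates of this section.

With a gauge $h$ and an energy $E>0$ we associate
$$g:=\frac{bE}{4}h(n\,\cdot),\qquad e:=\frac{E}{n\Gamma^3},\qquad\delta_\lambda(h,E):=\frac{E}{\rho(\lambda h)},\qquad\kappa_\lambda(h,E):=\frac{L\rho(\lambda h)^2}{\lambda E}.$$
The number $\delta_1$ is a gradient tolerance and $\kappa_1$ is a condition number. The parameter $\lambda$ will describe how they change with the depth of the recursion.

### 3.1. The Procedures.

The first procedure reduces the energy error of $F:=J+\varphi$, where $\varphi$ is a known finite sum of translated gauges. We denote the unique minimizer of $F$ in $\ell_a$ by $u_F$.

**REDUCE:** $[\varphi,x,h,E]\mapsto y_T$

1. Set $y_0:=z_0:=x$ and $T:=n\lceil7\Gamma/b^2\rceil$.
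2. For $t=1,\dots,T$:
   - (a) Set $w_t:=y_{t-1}+(z_{t-1}-y_{t-1})/(n+t)$.
   - (b) If $\kappa_1(h,E)\le1$, set $y_t:=w_t$. Otherwise set $x':=w_t+\textbf{THRESH}[y_{t-1}-w_t,\sqrt{E/L}]$ and $y_t:=\textbf{PROX}[w_t,x',h,E]$.
   - (c) Compute $G_t$ with $|G_t-F'(y_t)|_h^*\le E/\Gamma^2$.
   - (d) Let $z_t$ minimize $\Psi_t(v):=E\,h(v-x)+\frac1n\sum_{i\le t}\langle G_i,v\rangle$.

By Lemma 2.5 d.), step (c) needs one call of **EVAL-GRAD** with tolerance at most $\delta_1(h,E)/\Gamma^2$. The second procedure approximately minimizes $J+g(\cdot-w)$. It does not use $\varphi$.

**PROX:** $[w,x,h,E]\mapsto x_m$

1. Let $\bar E$ be the smallest number $2^ie\ge C_1E$ with $i\in\mathbb N$.
2. Set $\bar h:=g/\bar E$ and $x:=\textbf{REDUCE}[g(\cdot-w),x,\bar h,\bar E]$. If $\bar E>e$ and $\bar h(2(x-w))\le1$, halve $\bar E$ and repeat this step.
3. Set $x_0:=x$. For $j=0,\dots,m-1$, set
$$h_j:=\bar h(2^{j+4}\,\cdot),\qquad E_j:=2^{-j}\bar E/\Gamma,\qquad\varphi_j:=g(\cdot-w)+\sum_{i\le j}E_ih_i(\cdot-x_i),$$
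and $x_{j+1}:=\textbf{REDUCE}[\varphi_j,x_j,h_j,E_j]$.

**Lemma 3.1.** *Every pair $(\tilde h,\tilde E)$ that* **PROX**$[\cdot,\cdot,h,E]$ *passes to* **REDUCE** *satisfies, for all $\lambda\ge1$,*
$$\delta_\lambda(\tilde h,\tilde E)\ge\Gamma^{-4}\delta_{n\lambda}(h,E),\qquad\kappa_\lambda(\tilde h,\tilde E)\le\Gamma^4\kappa_{n\lambda}(h,E).$$
*In particular $\kappa_1(\tilde h,\tilde E)\le\kappa_1(h,E)/2$, so the recursion terminates.*

*Proof.* Since $g/e=(b\Gamma^3/4)\,n\,h(n\,\cdot)$ and $\bar E\ge e$, Lemma 2.5 e.) gives
$$\rho(\lambda\bar h)\le(\bar E/e)^{1/2}\rho(n\lambda h)/n.$$
This proves both inequalities for $(\bar h,\bar E)$, with $\Gamma^3$ in place of $\Gamma^4$. Passing to $(h_j,E_j)$ loses at most one more factor $\Gamma$. Finally, $\kappa_n\le\kappa_1/n$. $\square$

**Lemma 3.2.** *For every $d$ we have $2\Gamma^2E|d|_h\le\frac12g(d)+e$.*

*Proof.* Put $X:=n|d|_h$. If $X\le(2\Gamma^5)^{-1}$, the left-hand side is at most $e$. Otherwise $h(nd)\ge(2\Gamma^5)^{1-p}X$, and the claim follows from $n\ge16\Gamma^2(2\Gamma^5)^{p-1}/b$. $\square$

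### 3.2. The Proximal Step.

**Definition 3.3.** *A call* **REDUCE**$[\varphi,x,h,E]$ *is* admissible *if:*

*(A1) one summand of $\varphi$ is a translate of $Eh$;*

*(A2) $F(x)-F(u_F)\le bE$;*

*(A3) on the ball $B:=\{v:|v-x|_h\le6/b\}$ we have $|\varphi'(v)|_h^*\le\Gamma^2E$, and $J'$ has Lipschitz constant $L$ from $\ell_p$ to $\ell_{p'}$.*

*It is* successful *if all points $w_t,y_t$ that it generates, at any depth, lie in $B$, and its output satisfies $F(y_T)-F(u_F)\le bE/\Gamma$.*

Condition (A1) and Lemma 2.5 b.) give
$$F(v)-F(u_F)\ge bE\,h(v-u_F).\tag{3.1}$$
Hence the input and the output of an admissible, successful call are both within distance $1$ of $u_F$ in $|\cdot|_h$.

**Lemma 3.4.** *Let $1<\kappa_1(h,E)\le2^m\nu$, and suppose that all admissible calls with condition number at most $\kappa_1(h,E)/2$ are successful. Assume that $J'$ has Lipschitz constant $L$ on $B_w:=\{|v-w|_h\le1\}$, and that*
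$$g(x-w)\le C_1E,\qquad J(x)+g(x-w)\le\min_v\,[J(v)+g(v-w)]+bC_1E.\tag{3.2}$$
*Then $y:=$* **PROX**$[w,x,h,E]$ *and all points $w_t,y_t$ generated in this call lie in $B_w$, and*
$$\langle J'(y),y-v\rangle\le2g(v-w)-\tfrac12g(y-w)+e\qquad\text{for all }v\in\ell_a.\tag{3.3}$$

*Proof.* (i) Every gauge $\tilde h$ used in steps 2 and 3 satisfies $\tilde h\ge\bar h\ge g/(2C_1E)$. Hence
$$|d|_h\le(8C_1/b)^{1/2}n^{-1}|d|_{\tilde h}.$$
It follows that the ball of a call lies in $B_w$ whenever its starting point is within distance $4$ of $w$ in $|\cdot|_{\bar h}$. This will be the case for all calls below.

(ii) On each entry to step 2, we claim that $|x-w|_{\bar h}\le1$ and that (A2) holds. Initially this is (3.2). Given the claim, Lemma 2.5 c.) yields (A3), because $(2+6/b)^p\le\Gamma^2$. So the call is successful. If the step is repeated, then $g(x-w)\le\bar E/4$ and the energy error is at most $b\bar E/\Gamma$, so the claim holds for $\bar E/2$. At the end of step 2,
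$$|x_0-w|_{\bar h}\le3,\qquad\text{and either }\bar E=e\text{ or }|x_0-w|_{\bar h}>\tfrac12.\tag{3.4}$$

(iii) We show inductively that the calls in step 3 are admissible. The term added in $\varphi_j$ is nonnegative and vanishes at $x_j$, so it does not increase the energy error of $x_j$. That error is at most $b\bar E/\Gamma=bE_0$ for $j=0$, and at most $bE_{j-1}/\Gamma\le bE_j$ for $j\ge1$. This is (A2).

The earlier calls give $|x_{i+1}-x_i|_{h_i}\le2$. Since $|\cdot|_{h_i}=2^{i+4}|\cdot|_{\bar h}$, we obtain
$$|x_j-x_i|_{h_i}\le4\quad(i\le j),\qquad|x_j-x_0|_{\bar h}\le\tfrac14.\tag{3.5}$$
On the ball of the $j$-th call, Lemma 2.5 c.) therefore gives
$$|\varphi_j'(v)|_{h_j}^*\le(5+6/b)^p\Big(2^{-j-4}\bar E+\sum_{i\le j}2^{i-j}E_i\Big)\le(5+6/b)^p(\Gamma+m)E_j\le\Gamma^2E_j,$$
which is (A3).

(iv) Let $\hat y$ minimize $J+\varphi_{m-1}$. Both $x_{m-1}$ and $y=x_m$ are within distance $1$ of $\hat y$ in $|\cdot|_{h_{m-1}}$. Thus $|y-\hat y|_{\bar h}\le2^{-m}\le\nu$, and $|\hat y-x_i|_{h_i}\le4$ for $i<m$. By Lemmas 2.5 d.) and 3.1,
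$$|J'(y)-J'(\hat y)|_{\bar h}^*\le\kappa_1(\bar h,\bar E)\,\bar E\,2^{-m}\le\nu\bar E.$$
The gradients at $\hat y$ of the $m$ added terms have total dual norm at most $16\cdot5^pm\bar E/\Gamma\le\nu\bar E$. The optimality condition for $\hat y$ now gives
$$J'(y)=-\bar E\big(\bar h'(\hat y-w)+\zeta\big),\qquad|\zeta|_{\bar h}^*\le2\nu.$$
The vectors $y-w$ and $\hat y-w$ lie in the $|\cdot|_{\bar h}$-ball of radius $4$, on which $\bar h$ has Lipschitz constant $5^p$. Also $|v-y|_{\bar h}\le5+\bar h(v-w)$. By convexity,
$$\begin{aligned}\bar E^{-1}\langle J'(y),y-v\rangle&\le\bar h(v-w)-\bar h(\hat y-w)+5^p\nu+2\nu\big(5+\bar h(v-w)\big)\\&\le2\bar h(v-w)-\bar h(y-w)+\tfrac12\,4^{-p}.\end{aligned}$$
If $\bar E=e$, this implies (3.3). Otherwise (3.4) and (3.5) give $\bar h(y-w)\ge4^{-p}$, and (3.3) follows again. $\square$

### 3.3. Error Reduction.

**Proposition 3.5.** *Every admissible call with $\kappa_1(h,E)\le2^m\nu$ is successful.*

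*Proof.* We use induction on the least integer $i\ge0$ with $\kappa_1(h,E)\le2^i$, so that Lemma 3.4 is available when $\kappa_1>1$. Write $|\cdot|$ for $|\cdot|_h$, and put
$$A_t:=1+t/n,\qquad P_t:=A_t\big(F(y_t)-F(u_F)\big)+\Psi_t(u_F)-\Psi_t(z_t).$$
We prove by induction on $t$ that
$$P_t\le7E/b,\qquad|z_t-u_F|\le4/b,\qquad|y_t-u_F|\le3/b.\tag{3.6}$$
For $t=0$ this follows from (A2) and (3.1), which give $P_0\le2E$. Assume (3.6) up to $t-1$, and write $w=w_t$ and $y=y_{t-1}$. Then $|w-u_F|\le4/b$, so the unit balls around $w$ and $y$ lie in $B$.

(i) *The point $y_t$ lies in $B_w$ and satisfies (3.3).* Suppose first that $\kappa_1\le1$. Then $y_t=w$ and
$$|J'(w)|^*\le|\varphi'(u_F)|^*+4E/b\le2\Gamma^2E,$$
so Lemma 3.2 gives (3.3).

If $\kappa_1>1$, it suffices to check (3.2) for $x'$. Let $D:=7E/b$. For $|v-y|\le1$, (A3) and (3.6) give $J(y)-J(v)\le D+\Gamma^2E|v-y|$. By convexity of $J$ along rays from $y$,
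$$J(y)-J(v)\le D+2\Gamma^2E|v-y|\qquad\text{for all }v.\tag{3.7}$$
The vectors $x'-w$ and $d:=x'-y$ are, up to sign, restrictions of $y-w$. Since $n|y-w|\le7/b$,
$$\max\{g(x'-w),g(d)\}\le g(y-w)\le bC_1E/4.$$
Moreover $J(y+d)+J(y-d)-2J(y)\le L\|d\|_p^2\le E$. Applying (3.7) and Lemma 3.2, first at $y-d$ and then at an arbitrary $v$, we find
$$J(x')\le J(y)+D+\tfrac12g(y-w)+e+E,$$
$$J(y)\le J(v)+D+\tfrac12g(v-w)+\tfrac12g(y-w)+2e.$$
The energy error in (3.2) is therefore at most $(14/b+bC_1/2+4)E\le bC_1E$, as required.

(ii) By (A3) and Lemma 3.2,
$$\langle\varphi'(y_t),y_t-v\rangle\le\tfrac14g(y_t-w)+\tfrac14g(v-w)+e.$$
Adding (3.3) gives
$$\langle F'(y_t),y_t-v\rangle\le bE\,h(n(v-w))+2e\qquad\text{for all }v.\tag{3.8}$$

(iii) Put $v_t:=w+(z_t-z_{t-1})/(n+t)$, so that $A_tv_t=A_{t-1}y_{t-1}+z_t/n$. Lemma 2.5 b.) gives
$$\Psi_{t-1}(z_t)-\Psi_{t-1}(z_{t-1})\ge bE\,h(z_t-z_{t-1}).$$
Bounding $F(u_F)$ and $F(y_{t-1})$ from below by the tangent at $y_t$, we obtain
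$$P_t-P_{t-1}\le A_t\langle F'(y_t),y_t-v_t\rangle-bE\,h(z_t-z_{t-1})+\tfrac1n\langle G_t-F'(y_t),u_F-z_t\rangle.$$
By Lemma 2.5 a.), $h(z_t-z_{t-1})\ge A_t\,h(n(v_t-w))$. So (3.8) yields
$$P_t\le P_{t-1}+2A_te+\frac{E}{n\Gamma^2}|u_F-z_t|.$$
Our choice of parameters ensures $2e\sum_{i\le T}A_i\le E$ and $T\le n\Gamma^2$. With $Z:=\max_{i\le t}|u_F-z_i|$, it follows that
$$bE\,h(u_F-z_i)\le P_i\le(3+Z)E\qquad(i\le t).$$
If $Z\ge1$, then $bZ^2\le4Z$. Hence $Z\le4/b$ and $P_t\le7E/b$ in all cases, and (3.1) gives the last bound in (3.6).

Finally, $A_T\ge7\Gamma/b^2$ and (3.6) imply $F(y_T)-F(u_F)\le bE/\Gamma$. $\square$

## 4. The Adaptive Algorithm and Its Complexity.

### 4.1. The Algorithm.

At stage $k$ we write $\varepsilon:=\varepsilon_k:=2^{-k}U$ and $N:=2^{k/s}$. We shall maintain
$$\|u-u^{(k)}\|_p\le\varepsilon,\qquad\|u^{(k)}\|_{\mathcal A^s}\le4U,\qquad|\operatorname{supp}u^{(k)}|\le\min\{j:\sigma_j(u)\le\varepsilon/3\}.\tag{4.1}$$
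These bounds imply $\|u-u^{(k)}\|_q\lesssim\varepsilon N^{1/q-1/p}$ for $\tau<q\le p$. Indeed, Hölder's inequality bounds the $\lceil N\rceil$ largest entries, and the others contribute $\lesssim UN^{1/q-1/\tau}$. We can therefore fix $c_0=c_0(p,s,a)>0$ such that the gauge
$$h(v):=c_0\sum_{q\in\{a,\bar a,p\}}\Big(\frac{\|v\|_q}{\varepsilon N^{1/q-1/p}}\Big)^{\max\{q,2\}}\tag{4.2}$$
satisfies $h(u-u^{(k)})\le b/4$.

Let $L$ be a Lipschitz constant of $J'$ on the $\ell_p$-ball of radius $(3+7c_0^{-1/p}/b)U$ around $0$. This ball contains the $\varepsilon$-neighbourhood of
$$B_k:=\{v:|v-u^{(k)}|_h\le7/b\}.$$

**Algorithm 4.1. MINIMIZE.** Fix $\vartheta>0$ and set $u^{(0)}:=0$. For $k=0,1,\dots$:

1. Define $h$ by (4.2), and set $x:=u^{(k)}$ and $E:=L\varepsilon^2/b$.
2. Repeat $x:=\textbf{REDUCE}[Eh(\cdot-u^{(k)}),x,h,E]$ and $E:=E/2$, until $bE\le(c_J/p)(\varepsilon/6)^p$.
3. Set $u^{(k+1)}:=\textbf{THRESH}[x,\varepsilon/3]$.

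In stage $k$, let $m$ be the least integer with $2^m\nu\ge\max\{1,\kappa_1(h,E)\}$ for all $E$ used in step 2, and let $n:=\lceil\max\{\Gamma^{5p},2^{\vartheta k}\}\rceil$.

**Proposition 4.2.** *The iterates satisfy (4.1), and all points $w_t,y_t$ of stage $k$ lie in $B_k$.*

*Proof.* For $k=0$, (4.1) is clear. Assume it for $k$. We claim that before each call in step 2, and at the end of that step,
$$J(x)+Eh(x-u^{(k)})-J(u)\le bE.$$
Initially this follows from $J(u^{(k)})-J(u)\le L\varepsilon^2/2$. The claim implies (A2) and $|x-u^{(k)}|_h\le1$. Hence (A3) holds and $B\subset B_k$. By Proposition 3.5, the left-hand side after the call is at most $bE/4+bE/\Gamma\le bE/2$. This proves the claim for $E/2$.

At the end of step 2, (2.2) gives $\|x-u\|_p\le\varepsilon/6$. Lemma 2.4 with $t=s$ and $R=U$ then gives (4.1) for $k+1$. $\square$

### 4.2. The Operation Count.

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold, and let $\theta>0$. The parameters $a$ and $\vartheta$ can be chosen so that, for every $\varepsilon\in(0,U]$,* **MINIMIZE** *produces a vector $u_\varepsilon$ with the following properties.*

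*(i) $\|u-u_\varepsilon\|_p\le\varepsilon$ and $|\operatorname{supp}u_\varepsilon|\le\min\{j:\sigma_j(u)\le\varepsilon/6\}\le(6\|u\|_{\mathcal A^s}/\varepsilon)^{1/s}$.*

*(ii) The number of calls of* **EVAL-GRAD** *is $\lesssim\varepsilon^{-\alpha-\theta}$.*

*(iii) The total number of operations, inside and outside* **EVAL-GRAD**, *is $\lesssim\varepsilon^{-\omega-\theta}$, with $\omega$ from (1.1).*

*The constants depend only on $p,s,\theta,U$ and the constants in the assumptions. The bound (2.3) is needed only for (iii).*

*Proof.* We stop at the first $k$ for which $\varepsilon_k$ does not exceed the target accuracy. Then (i) follows from (4.1). The bounds in (ii) and (iii) sum geometrically, so it suffices to prove them for one stage, with $\varepsilon=\varepsilon_k$.

We write $A\lessapprox B$ for $A\lesssim n^CB$, where $C$ depends on $p,s,a$ but not on $\vartheta$. All energies used in step 2 are $\gtrsim\varepsilon^p$. Hence $\Gamma\lesssim k+1$ and $n\sim2^{\vartheta k}$, and every fixed power of $k+1$ is $\lesssim n$.

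*Step 1: calls and tolerances.* The calls in step 2 of **MINIMIZE** have depth $0$. Their gauge satisfies
$$\rho(\lambda h)\lesssim\varepsilon\,\pi(\lambda),\qquad\pi(\lambda):=\min\{\lambda^{-1/p},\,N^{1/\bar a-1/p}\lambda^{-1/\bar a}\}.$$
By Lemma 3.1, a call of depth $\ell$ has, with $\lambda=n^\ell$,
$$\delta_1\gtrsim\Gamma^{-4\ell}\,\frac{\varepsilon^{p-1}}{\pi(\lambda)},\qquad\kappa_1\lesssim\Gamma^{4\ell}\,\varepsilon^{2-p}\,\frac{\pi(\lambda)^2}{\lambda}.\tag{4.3}$$
The recursion continues only if $\kappa_1>1$. Since $\Gamma^4\le n^{1/2}$, the depth is bounded independently of $k$, and so $\Gamma^{4\ell+2}\lesssim n$. Applying (4.3) to the parent call, we see that every depth that occurs satisfies
$$\lambda/\pi(\lambda)^2\lessapprox\varepsilon^{2-p}.\tag{4.4}$$

There are $\lesssim k+1$ calls of depth $0$. Each call has $T\lesssim n\Gamma$ steps, and each step issues $\lesssim m+\log n$ calls of the next depth. The total number of steps at depth $\ell$ is therefore $\lessapprox n^\ell$. Since $\pi(\lambda)\le\lambda^{-1/p}$, (4.4) gives $n^\ell\lessapprox\varepsilon^{-\alpha}$. This proves (ii) for small $\vartheta$.

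Define
$$\gamma_a:=\Big(\frac1a-\frac1p\Big)^{-1}>\frac1s,\qquad d_\ell:=\min\Big\{\varepsilon,\frac{c\,\varepsilon^{p-1}}{n\,\pi(n^\ell)}\Big\},\qquad M_\ell:=N\Big(\frac\varepsilon{d_\ell}\Big)^{\gamma_a}.$$
We take the constant $c>0$ so small that $4d_\ell\le\delta_1/\Gamma^2$ for all calls of depth $\ell$. The sequence $d_\ell$ is nondecreasing. By (4.4), $\varepsilon^{2-p}\pi(n^\ell)\gtrapprox1$, so
$$M_\ell\lessapprox N\big(\varepsilon^{2-p}\pi(n^\ell)\big)^{\gamma_a}.\tag{4.5}$$

*Step 2: the cost of a gradient.* By a *block* we mean either a call of **PROX**, with base point $w$, or step 2 of **MINIMIZE**, with base point $w=u^{(k)}$. Its depth is that of the calls of **REDUCE** which it issues directly. These calls store their vectors as differences from $w$. The base point of a **PROX** block is never formed in full.

Instead, a block of depth $\ell$ stores a vector $\bar w$ with
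$$\|w-u^{(k)}-\bar w\|_p\le\eta_\ell:=c'3^\ell d_\ell,\qquad|\operatorname{supp}\bar w|\lesssim M_\ell.$$
At depth $0$ we take $\bar w=0$. As the depth is bounded, we can choose the constant $c'>0$ so that $3\eta_\ell\le\min\{d_\ell/L,\varepsilon\}$.

Let $v$ be one of the points $w_t,y_t$ of the block. The computable vector $\bar d:=\bar w+(v-w)$ is within $\eta_\ell$ of $v-u^{(k)}$. Since $v\in B_k$, we have $\|v-u^{(k)}\|_a\lesssim\varepsilon N^{1/\gamma_a}$. By (2.1), Lemma 2.4 applies with $t=1/\gamma_a$.

For $v=w_t$, we use $\eta_\ell\le\eta_{\ell+1}/3$. The lemma shows that **THRESH**$[\bar d,2\eta_{\ell+1}/3]$ is a valid stored vector for the next block.

For $v=y_t$, the vector $\tilde v:=u^{(k)}+\textbf{THRESH}[\bar d,2\eta_\ell]$ satisfies
$$\|v-\tilde v\|_p\le3\eta_\ell,\qquad|\operatorname{supp}\tilde v|\lesssim M_\ell,\qquad\|\tilde v\|_{\mathcal A^s}\lesssim U+d_\ell M_\ell^s.$$
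We set $G_t:=\varphi'(y_t)+\textbf{EVAL-GRAD}[\tilde v,d_\ell]$. Its error in $\ell_{p'}$ is at most $2d_\ell$, which uses at most half the tolerance of step (c). By (2.3), the cost and the output size of **EVAL-GRAD** are $\lesssim d_\ell^{-1/s}+M_\ell\lesssim M_\ell$.

*Step 3: the cost of step (d).* We must solve $Eh'(z_t-x)+\frac1n\sum_{i\le t}G_i=0$. It suffices to make the residual $r_t$ satisfy $|r_t|_h^*\le E/(4n\Gamma^2)$. Indeed, with $r_0=0$, the computed points are then exact for the gradients $G_t-n(r_t-r_{t-1})$, which still satisfy (c).

The unknown $d=z_t-x$ is supported where $\sum_iG_i$ is. If $a\ge2$, the equation splits into monotone scalar equations, which we solve by bisection. If $a<2$, these are coupled only through $\mu=\|d\|_a^{2-a}$. For fixed $\mu$, the moduli of the entries of the solution $d(\mu)$ decrease with $\mu$. Thus $\mu-\|d(\mu)\|_a^{2-a}$ increases with slope at least one, and an outer bisection finds $\mu$. The quadratic term of $h$ makes $d(\mu)$ Lipschitz in $\mu$, and $h'$ is Hölder continuous on bounded sets.

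All coefficients, tolerances and continuity constants involved lie between fixed powers of $\varepsilon$, up to constant factors. Hence the bisections cost $\lesssim(k+1)^2$ operations per entry.

*Step 4: the remaining vector operations.* For a block $\mathcal P$, let $S(\mathcal P)$ be the union of the initial support of $x-w$ and the supports of all outputs of **EVAL-GRAD** obtained during $\mathcal P$, at any depth. The derivative of a gauge preserves supports. By induction along the computation, all differences stored in $\mathcal P$ are therefore supported in $S(\mathcal P)$.

Apart from its nested blocks, a block of depth $\ell$ performs $\lessapprox1$ additions, sortings, evaluations of gauges and their derivatives, and steps (d). Each involves $\lesssim|S(\mathcal P)|+M_\ell$ entries.

Consider a block started in step (b) of a call of depth $\ell$. There $\kappa_1>1$, so
$$\sqrt{E/L}=\sqrt{\kappa_1}\,\delta_1/L\gtrsim d_\ell.$$
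Since $y_{t-1},w_t\in B_k$, (2.1) shows that the initial support of this block has $\lesssim M_\ell$ elements. Moreover, each output of **EVAL-GRAD** contributes to only boundedly many sets $S(\mathcal P)$. By Steps 1–3 and (4.5), the whole stage, including the final thresholding, costs
$$\lessapprox\sum_\ell n^\ell M_\ell\lessapprox N\varepsilon^{-(p-2)\gamma_a}\max_\ell\,n^\ell\pi(n^\ell)^{\gamma_a}.$$

*Step 5: the exponent.* For $\lambda=2^{kx}$ we have $\pi(\lambda)=2^{-kf(x)}$, where
$$f(x):=\frac xp+\Big(\frac1{\bar a}-\frac1p\Big)\Big(x-\frac1s\Big)_+.$$
The function $x+2f(x)$ has slope at least one, and $x-\gamma_af(x)$ is Lipschitz. By (4.4), the cost is therefore $\lessapprox\varepsilon^{-\omega_a}$, with
$$\omega_a:=\frac1s+(p-2)\gamma_a+\max\{x-\gamma_af(x):\ x\ge0,\ x+2f(x)\le p-2\}.$$
This expression is continuous in $a$. Let $a\downarrow\max\{\tau,1\}$, so that $\gamma_a\to\gamma$ and $\bar a\to\max\{\tau,2\}$. In the limit, the function to be maximized has slope $1-\gamma/p$ on $[0,1/s]$ and slope $1-\gamma/\bar a$ afterwards. The feasible part of the first interval is $[0,\min\{\alpha,1/s\}]$.

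If $s\le1/2$, then $\gamma=1/s\ge\max\{\tau,2\}$, and the second slope is not positive. If $s>1/2$, then $\bar a=2>\gamma$, both slopes are positive, and the feasible part of the second interval has length $\frac{p+2}{2p}(\alpha-1/s)_+$. In both cases $\omega_a\to\omega$.

We first choose $a$ with $\omega_a\le\omega+\theta/2$, and then $\vartheta$ so small that the suppressed powers of $n$ are $\lesssim\varepsilon^{-\theta/2}$. This proves (iii). $\square$

## 5. Optimality of the Exponent.

We now consider arbitrary algorithms that access $J$ through **EVAL-GRAD** and, free of charge, through exact values of $J$. All queries and the output are finitely supported. Randomization is allowed, and the number of queries is bounded by some finite number, which may depend on $\varepsilon$. A gradient call with tolerance $\delta$ is charged $\delta^{-1/s}$, an amount that Assumption 2.3 permits the procedure to spend.

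The construction uses a smoothed maximum of affine functions, as in [9]. Hiding a perturbation below the tolerance is the idea of the single-call bound in [16, Theorem 7].

**Theorem 5.1.** *Let $p>2$ and $s>0$. There is a class of problems satisfying Assumptions 2.1–2.3, with constants depending only on $p$ and $s$, that has the following property. Let $0<\varepsilon<1$, and suppose that an algorithm achieves error at most $\varepsilon$ with probability at least $1/2$ on every problem of the class. Then its worst-case expected number of gradient calls is $\gtrsim\varepsilon^{-\min\{\alpha,1/s\}}$, and its worst-case expected charge is $\gtrsim\varepsilon^{-\omega_*}$, with $\omega_*$ from (1.2).*

*Proof.* (i) *The functionals.* Take an integer $1\le n\le\varepsilon^{-\min\{\alpha,1/s\}}$, and put
$$R:=6\varepsilon,\qquad\mu:=R^{p-1}n^{1/p},\qquad\chi:=Rn^{-1-1/p}/12.$$
For $x\in\mathbb R^n$ define
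$$S(x):=\max\Big\{\langle\lambda,x\rangle-\frac\chi{p'}\|\lambda\|_{p'}^{p'}:\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
Then $\max_ix_i-\chi\le S(x)\le\max_ix_i$. The maximizer is
$$S'(x)_i=\big((x_i-\xi)_+/\chi\big)^{p-1},\tag{5.1}$$
where $\xi\in[\max_ix_i-\chi,\max_ix_i]$ makes the sum of the entries equal to one. In the interior of the simplex, Hölder's inequality gives $\sum_i\lambda_i^{p'-2}d_i^2\ge\|d\|_{p'}^2$. The penalty is thus strongly convex in $\ell_{p'}$ with modulus $\chi/(p-1)$, and $S':\ell_p\to\ell_{p'}$ has Lipschitz constant $(p-1)/\chi$.

For distinct indices $j_1,\dots,j_n$, set
$$J(v):=\frac1p\|v\|_p^p+f(v),\qquad f(v):=\mu\,S\big((v_{j_i}-2i\chi)_{i\le n}\big).$$
We have $\|f'(v)\|_{p'}\le\mu$. The Lipschitz constant of $f'$ is at most $12(p-1)R^{p-2}n^{1+2/p}\lesssim1$, because $n\le\varepsilon^{-\alpha}$. Together with (2.4), this gives Assumption 2.1.

(ii) *The minimizer.* It is supported on $\{j_1,\dots,j_n\}$. Comparison with the vector whose entries there equal $-Rn^{-1/p}$ gives $f(u)\le J(u)\le-R^p/2$. Since $f(u)\ge\mu(u_{j_i}-3n\chi)$, we obtain
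$$u_{j_i}\le-Rn^{-1/p}/4\qquad(i\le n).\tag{5.2}$$
Also $\max_iu_{j_i}\ge-n^{-1/p}\|u\|_p$, so
$$\|u\|_p^p/p\le-f(u)\le R^{p-1}(\|u\|_p+R/4).$$
Hence $\|u\|_p\lesssim R$ and $\|u\|_{\mathcal A^s}\lesssim n^s\varepsilon\le1$. This is Assumption 2.2.

(iii) *The gradient procedure.* If $\delta\ge\mu$, it returns $(|v_j|^{p-2}v_j)_j$. If $\delta<\mu$, we call the query *fine*. The procedure then adds an approximation of $f'(v)$, obtained from (5.1) by bisection for $\xi$ in the stated interval. The additional cost is $\lesssim|\operatorname{supp}v|+n\log(2+1/\delta)$.

For a fine query, $\delta\lesssim\varepsilon^{p-1-\alpha/p}$, and $p-1-\alpha/p>1$. As $n\le\varepsilon^{-1/s}$, it follows that $n\log(2+1/\delta)\lesssim\delta^{-1/s}$. Thus Assumption 2.3 holds. Our class consists of all these problems, for all $\varepsilon$, $n$ and $j_1,\dots,j_n$.

(iv) *The choice of indices.* Suppose that $v_{j_i}=0$ for all $i\ge t$. Then $J(v)$ is determined by $v$ and $j_1,\dots,j_{t-1}$. By (5.1) and the offsets $2i\chi$, the answer to a fine query at $v$ is determined by $v$, $\delta$ and $j_1,\dots,j_t$.

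We simulate the algorithm. After $t-1$ fine queries, and up to and including the next one, we evaluate $f$ and $f'$ as if $v_{j_i}=0$ for all $i\ge t$. Let $\Lambda_t$ be the union of the supports submitted up to and including the $t$-th fine query. If the algorithm stops earlier, we include the support of its output.

The sets $\Lambda_t$ are finite and increasing, and the distribution of $\Lambda_t$ depends only on $j_1,\dots,j_{t-1}$. We can therefore choose the indices successively so that $\mathbb P(j_t\in\Lambda_t)\le1/(4n)$. With probability at least $3/4$, none of these $n$ events occurs, and the simulated answers are the true ones.

If in that case the algorithm makes at most $n/2$ fine queries, its output vanishes at every $j_t$ with $t>n/2$. By (5.2), its error is then at least $2^{-1/p}R/4>\varepsilon$. So with probability at least $1/4$ it makes more than $n/2$ fine queries. The expected number of calls is at least $n/8$, and the expected charge is at least
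$$\frac n8\,\mu^{-1/s}\gtrsim\varepsilon^{-(p-1)/s}\,n^{1-1/(ps)}.$$
The choices $n=1$ and $n=\lfloor\varepsilon^{-\min\{\alpha,1/s\}}\rfloor$ give the assertions. $\square$

**Corollary 5.2.** *In the range (1.3), and in the cost model of this section, $\omega=\omega_*$ is the infimum of the work exponents attainable under Assumptions 2.1–2.3. If $\alpha s\le1$, then $\alpha$ is the corresponding infimum for the number of gradient calls.*

Theorem 5.1 also shows that, for every $p>2$ and $s>0$, these assumptions allow neither the logarithmic number of calls nor the work $\varepsilon^{-1/s}$ of the Hilbert case. The near-minimal number of coefficients does carry over, by Theorem 4.3 (i).

## 6. Examples.

### 6.1. Sparse $p$-Energies.

Let $B$ be an infinite matrix with bounded entries and a bounded number of nonzero entries in each row and column, accessible at unit cost. Assume $\|Bv\|_p\gtrsim\|v\|_p$, and consider
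$$J(v):=\frac1p\|Bv\|_p^p-\langle f,v\rangle,\qquad f\in\ell_{p'}.$$
An instance is the $p$-Laplacian with a zero-order term on a graph of bounded degree. Assumption 2.1 follows from (2.4) and Hölder's inequality.

The vector $B^T(|Bv|^{p-2}Bv)$ can be computed exactly in $O(|\operatorname{supp}v|)$ operations. If $f$ has $N$-term rate $s$ in $\ell_{p'}$ and its entries are given in order of decreasing modulus, truncating $f$ yields Assumption 2.3. Theorem 4.3 then applies whenever Assumption 2.2 holds.

### 6.2. The Non-linear Laplacian.

For $p>2$, the $p$-Laplace energy is regularized in [4, Section 7.1] so that it becomes $p$-elliptic on a Besov space isomorphic to $\ell_p$. Only convergence is obtained there. By Hölder's inequality, the gradient of the regularized functional is Lipschitz on bounded sets, so Assumption 2.1 holds.

For a fixed regularization parameter, and under Assumption 2.2, parts (i) and (ii) of Theorem 4.3 give near-minimal supports and a convergence rate for any realization of **EVAL-GRAD**. Part (iii) also requires the cost bound (2.3), which we do not verify for this operator.
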